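\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\bT}{\mathbf T}
\newcommand{\Khat}{\widehat K}
\newcommand{\Var}{\operatorname{Var}}

\title{The Least Squares Barrier in Covariance Function Estimation\\ for Discretely Observed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

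\begin{abstract}
Covariance functions are commonly estimated from $n$ subjects with $m$ noisy measurements each by least squares (LS) on products of measurements. We prove that this loss can be polynomially suboptimal however the model and the penalty are chosen. Our general lower bound concerns $D$-parameter Gaussian families that perturb a leading component of the process, with $Dm\le\sqrt n$. On such families, every penalized LS estimator has in-sample risk at least of order $D/(nm)$.

We then study periodic process convolutions in dimension $d$, with a known kernel of order $\alpha>d/2$ and an unknown local variance of smoothness $\beta\ge0$. Let $\gamma=\alpha+\beta$ and $m\le n^{d/(2\gamma)}$. Under a fourth-moment condition and with an unknown noise variance function, the minimax rate in squared $L^2$ loss is $(nm^{1+d/(2\alpha)})^{-2\gamma/(2\gamma+d)}$. The best rate for penalized LS over bounded models of entropy up to about $\sqrt{nm}$ is only $(nm)^{-2\gamma/(2\gamma+d)}$, even after an oracle chooses among polynomially many models and penalties. If $\beta>0$ and $\gamma\ge2d$, a gap polynomial in $m$ remains for the in-sample loss with no restriction on the model. Finally, given a working covariance that dominates the true one, a whitened criterion satisfies an oracle inequality with sample size $nm^2$ in the whitened norm. It removes the barrier for process convolutions.
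\end{abstract}

\noindent\emph{MSC2020:} Primary 62R10, 62G05; secondary 62C20.\\
\emph{Keywords:} Functional data, penalized least squares, minimax rate, exchangeable pairs.

\section{Introduction}

Principal component analysis, regression and trajectory reconstruction for functional data all start from an estimate of the covariance function \citep{YMW}. In practice the trajectories are seen only at finitely many points and with error. Let $X_1,\dots,X_n$ be independent copies of a centered process on a $d$-dimensional domain, with covariance function $K^\circ$. The data are the random locations $T_{ij}$ and the measurements
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.
\]
For $j\ne k$, the product $Y_{ij}Y_{ik}$ is unbiased for $K^\circ(T_{ij},T_{ik})$. The standard approach is therefore to minimize
\begin{equation}\label{eq:loss}
\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}\{Y_{ij}Y_{ik}-K(T_{ij},T_{ik})\}^2
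\end{equation}
over a model, possibly with a penalty. Examples include smoothing splines \citep{CY}, trace-norm regularization \citep{WZ} and deep networks \citep{TY}.

\citet{TY} gave a general theory for this loss. Up to logarithms, their oracle inequality bounds the estimation error of a model of VC dimension $V$ by $1/n+V/(nm)$. Local linear smoothing, in contrast, has a variance term involving $nm^2$ \citep{ZW}. Terada and Yara read this difference as an inherent limitation of learning-based estimators and as a trade-off between adaptivity and variance. Their evidence is a comparison of upper bounds. It leaves open whether there is a limitation that no better architecture, penalty or analysis can remove.

Later results do not suggest one. \citet{GS} obtained optimal or nearly optimal rates by spectral regularization in several regimes. \citet{YY} proved that a sieve estimator of LS type attains a minimax rate in $nm^2$ over bivariate approximation classes. In regression with white Gaussian noise, every posterior mean is a penalized LS estimator \citep{Gri}, so there the loss itself is not an obstacle.

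In this paper we show that in covariance function estimation the loss is an obstacle. We prove three results.

First, we give a lower bound for all penalized LS estimators at once (Theorem~\ref{thm:barrier}). It applies to $D$-dimensional cubes of covariance functions that perturb a leading component of the process, when $Dm\le\sqrt n$. The in-sample risk is then at least of order $D/(nm)$, even when the data determine the parameters much more accurately. The model and the penalty are arbitrary and may depend on the design.

Second, we determine what is lost on a class of nonstationary Mat\'ern-type fields with a known convolution kernel of order $\alpha>d/2$ (Theorems~\ref{thm:minimax}, \ref{thm:L2} and~\ref{thm:insample}). Up to the threshold at which LS reaches the rate $1/n$, the effective sample size of the problem is $nm^{1+d/(2\alpha)}$. The exponent of $m$ takes every value in $(1,2)$ as $\alpha$ varies. For LS over bounded models of entropy up to about $\sqrt{nm}$, the effective sample size in $L^2$ is exactly $nm$. Some restriction on the model is unavoidable for the $L^2$ loss. For the in-sample loss and a sufficiently smooth class, a smaller polynomial gap holds with no restriction.

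Third, we show that flexible models are not the cause. Suppose that a fourth-moment condition holds and that a dominating working covariance is available. Then a whitened criterion learns any finite model of log-cardinality at most a small multiple of $n$ with sample size $nm^2$, in the whitened norm (Theorem~\ref{thm:oracle}). For the Mat\'ern-type class, this gives an $L^2$ oracle inequality of the Terada--Yara form with $n$ replaced by $nm^{d/(2\alpha)}$ (Corollary~\ref{cor:learning}).

The inefficiency of ordinary LS under correlated errors is classical \citep{Ait}. Weighting and likelihood have been proposed for covariance fitting by \citet{Cre}, \citet{PP} and \citet{Xiao}. Known lower bounds for LS in regression concern particular models or convex regularization \citep{BM,Cha,CM}. To our knowledge, no earlier result separates all models and penalties for \eqref{eq:loss} from the minimax rate. Our proof combines the cyclic monotonicity of subgradients \citep{Roc} with a coupling in which signal and noise exchange their signs. It borrows exchangeable pairs from \citet{Ste} and the cosine prior from the van Trees method \citep{GL}.

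Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:theory} contains the general lower bound and the oracle inequality. Section~\ref{sec:conv} treats process convolutions and compares the rates. Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and least squares estimation}

Let $\Tcal=[0,1]^d$ and $m\ge2$. The process $X$ is centered and jointly measurable. The $T_{ij}$ are i.i.d.\ uniform on $\Tcal$, and $\bT=(T_{ij})$ is the design. The noise is $\varepsilon_{ij}=\sigma(T_{ij})\epsilon_{ij}$, where $\sigma$ is unknown and the $\epsilon_{ij}$ are i.i.d.\ with mean zero and variance one. The families $(X_i)$, $(T_{ij})$ and $(\epsilon_{ij})$ are independent. We write $P_{K,\sigma}$ for the law of the data when $X$ is Gaussian with covariance $K$ and the $\epsilon_{ij}$ are Gaussian.

We identify a kernel with its integral operator, so that $\|\cdot\|_2$ is both the $L^2(\Tcal^2)$ norm and the Hilbert--Schmidt norm. The symbol $\preceq$ denotes the positive semidefinite order, $|\cdot|$ the Euclidean norm, and $(f\otimes g)(s,t)=f(s)g(t)$. For arrays indexed by $(i,j,k)$ with $j\ne k$, let
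\[
\la A,A'\ra_n:=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}A_{ijk}A'_{ijk},\qquad \|A\|_n^2:=\la A,A\ra_n .
\]
A kernel $K$ defines the array $K(T_{ij},T_{ik})$, and $R_{ijk}:=Y_{ij}Y_{ik}$. Thus \eqref{eq:loss} equals $\|R-K\|_n^2$. We call $\|\Khat-K^\circ\|_n^2$ the \emph{in-sample loss}.

\begin{definition}[LS estimator]\label{def:LS}
An LS estimator is a measurable choice
\[
\Khat\in\mathop{\arg\min}_{K\in\Kcal_{nm}}\big\{\|R-K\|_n^2+\Omega(K)\big\}.
\]
The model $\Kcal_{nm}$ is any set of real symmetric kernels, and the penalty $\Omega$ is any real function on it. Both may depend on $\bT$, but not on the $Y_{ij}$.
\end{definition}

Neither convexity nor nonnegativity of $\Omega$ is required. The choice $\Omega=0$ gives the estimators of \citet{TY}. The choice $\Omega(K)=\|K\|_2^2-\|K\|_n^2$ on a linear model gives series estimators, including that of \citet{YY}. Adding further terms gives their thresholded versions.

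\subsection{Difficulty of lower bounds for least squares}

Information inequalities apply to every estimator, so they cannot separate LS from other methods. A variance calculation for one LS estimator does not exclude that a different penalty does better. We need a property shared by all penalties.

That property is monotonicity: the change in the fit has a nonnegative inner product with the change in the data. To see what it can cost, suppose that we observe $(\theta,\theta+\zeta)\in\Rb^2$ with $\theta=\pm1$ and $\zeta=\pm3$, and that the target is $(\theta,\theta)$. The first coordinate reveals the target. However, the observations $(1,-2)$ and $(-1,2)$ differ by $(2,-4)$, and their targets differ by $(2,2)$. The inner product is negative, so no monotone estimator is accurate at both.

Raw products have a similar structure. In directions that involve a leading component of the process, their average has noise variance of order at least $1/(nm)$. In directions that involve only small components, the order is $1/(nm^2)$. A structured model can have parameters that move both kinds of direction. The work lies in constructing pairs of data sets that play the role of the two points above and have exactly the right laws.

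\section{A theory of the least squares barrier}\label{sec:theory}

Throughout, $B\ge1$ is a constant. The letters $c,C$ denote positive constants that do not depend on $n$, $m$, $D$ or the estimator.

\subsection{A lower bound for all models and penalties}

\begin{lemma}[Exchange inequality]\label{lem:key}
Let $R,R'$ come from two data sets with the same design, and let $\Khat,\Khat'$ be the values of one LS estimator on them.
\begin{enumerate}
\item[(i)] $\la\Khat-\Khat',R-R'\ra_n\ge0$.
\item[(ii)] If $R$ and $R'$ have the same law given $\bT$ and $\Eb\|R\|_n^2+\Eb\|\Khat\|_n^2<\infty$, then $\Eb\la\Khat,R'-R\ra_n\le0$.
\end{enumerate}
\end{lemma}

We apply the lemma to a family $K_\theta=K_0+\sum_{a=1}^D\theta_a\Delta_a$ of continuous symmetric kernels.

\begin{assumption}[Perturbation of a leading component]\label{as:cube}
There are a continuous function $v$ and orthonormal $\psi_1,\dots,\psi_D\in L^2(\Tcal)$ such that:
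\begin{enumerate}
\item[(a)] $\|\Delta_a\|_2\le B$ for all $a$, and pointwise $\sum_a|\Delta_a|\le BD$ and $\sum_a\psi_a^2\le BD$;
\item[(b)] $\la\Delta_av,\psi_a\ra\ge1/B$ for all $a$;
\item[(c)] $K_\theta\succeq v\otimes v$ and $\|K_\theta\|_\infty\le B$ whenever $|\theta|_\infty\le\tau:=1/(B\sqrt n)$.
\end{enumerate}
\end{assumption}

By (c), the Gaussian process contains a component $\xi v$ with $\xi$ standard normal. The case $v=1$ is a random intercept. By (b), each parameter changes $K_\theta v$. There is no condition on how informative the remaining part of $\Delta_a$ is.

\begin{theorem}\label{thm:barrier}
Suppose that Assumption~\ref{as:cube} holds, $Dm\le\sqrt n$ and $n\ge n_0(B)$. Let $\Eb_\theta$ denote expectation under $P_{K_\theta,\sigma_\theta}$, where $\sigma_\theta^2(t)=B+2-K_\theta(t,t)$. Then every LS estimator satisfies
\[
\sup_{|\theta|_\infty\le\tau}\Eb_\theta\|\Khat-K_\theta\|_n^2\ge c\,\frac D{nm},
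\]
where $c>0$ depends only on $B$.
\end{theorem}

On such a family, each parameter costs LS at least $c/(nm)$. This matches the complexity term of \citet{TY} up to logarithms. Section~\ref{sec:conv} gives families on which the necessary cost per parameter is smaller by a power of $m$.

\subsection{An oracle inequality for a whitened criterion}

\begin{assumption}[Moments]\label{as:mom}
We have $\sup_t\Eb X(t)^4\le B$ and $\sup_t\sigma^2(t)\le B$. For all symmetric $S\in L^2(\Tcal^2)$,
\[
\Var\la SX,X\ra\le B\,\|(K^\circ)^{1/2}S(K^\circ)^{1/2}\|_2^2 .
\]
\end{assumption}

The last condition holds for Gaussian processes. It also holds when the principal component scores are independent with uniformly bounded kurtosis.

Let $K_*$ be a continuous working covariance function, and define
\[
W:=(I+mK_*)^{-1},\qquad \la A,A'\ra_W:=\la WAW,A'\ra,\qquad \|A\|_W=\|W^{1/2}AW^{1/2}\|_2 .
\]
For a symmetric kernel $S$, let
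\[
U_i(S):=\frac1{m(m-1)}\sum_{j\ne k}Y_{ij}Y_{ik}\,S(T_{ij},T_{ik}).
\]
Then $U_i(WAW)$ is unbiased for $\la A,K^\circ\ra_W$. Form $k$ disjoint groups of $\lfloor n/k\rfloor$ subjects, and let $\widehat U(A)$ be a median of the $k$ group means of $U_i(WAW)$.

For a finite nonrandom model $\Kcal_{nm}\subset L^2(\Tcal^2)$ with at least two elements, let $\mathcal A$ be the set of normalized differences $(K-K')/\|K-K'\|_W$ of distinct elements. Define
\begin{equation}\label{eq:md}
\widetilde K\in\mathop{\arg\min}_{K\in\Kcal_{nm}}\ \max_{A\in\mathcal A}\big|\la A,K\ra_W-\widehat U(A)\big| .
\end{equation}
This is the minimum distance method of \citet{Yat}, combined with the median of means \citep[see][]{LM}.

\begin{theorem}\label{thm:oracle}
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{as:mom} holds and $K^\circ\preceq B(K_*+I/m)$. Let $x>0$ and $k=\lceil16\log|\Kcal_{nm}|+8x\rceil\le n$. With probability at least $1-e^{-x}$,
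\[
\|\widetilde K-K^\circ\|_W^2\le C\Big\{\min_{K\in\Kcal_{nm}}\|K-K^\circ\|_W^2+\frac{\log|\Kcal_{nm}|+x}{nm^2}\Big\}.
\]
\item[(ii)] For a continuous kernel with $B^{-1}K_*\preceq K\preceq BK_*$, put $\sigma_K^2(t)=1+B\|K_*\|_\infty-(WKW)(t,t)$. Then $1\le\sigma_K^2\le1+B\|K_*\|_\infty$, and any two such kernels satisfy
\[
\mathrm{KL}(P_{K,\sigma_K},P_{K',\sigma_{K'}})\le Cnm^2\|K-K'\|_W^2 .
\]
\end{enumerate}
The constants depend only on $B$.
\end{theorem}

Part (ii) shows that the sample size $nm^2$ in part (i) is the right one. Take $M\ge4$ such kernels whose pairwise $W$-distances lie in $[\delta,B\delta]$, with $nm^2\delta^2\le c\log M$. By Fano's inequality, every estimator has maximal squared $W$-risk at least $c\delta^2$ on them.

\section{Covariance function estimation for process convolutions}\label{sec:conv}

\subsection{The minimax rate}

Identify $\Tcal$ with the torus and let $e_\ell(t)=\exp(2\pi\mathrm i\,\ell^\top t)$ for $\ell\in\mathbb Z^d$. Fix a known kernel
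\[
G=\sum_\ell a_\ell e_\ell,\qquad a_0=1,\qquad a_{-\ell}=a_\ell\asymp(1+|\ell|_\infty)^{-\alpha},\qquad\alpha>d/2 .
\]
Convolving $G$ with white noise of local variance $\mu$ gives the covariance function
\[
K[\mu](s,t):=\int_\Tcal G(s-u)G(t-u)\mu(u)\,du .
\]
This is a process convolution \citep{Hig}. For $a_\ell=(1+4\pi^2|\ell|^2)^{-\alpha/2}$ it is a Whittle--Mat\'ern field \citep{LRL} driven by inhomogeneous noise. The kernels are twice continuously differentiable when $\alpha>2+d/2$.

Write $\mu_\ell$ for the Fourier coefficients of $\mu$. For $\beta\ge0$, let
\[
\Kcal^\beta:=\Big\{K[\mu]:\ 1\le\mu\le3,\ \sum_{\ell\ne0}|\ell|_\infty^{2\beta}|\mu_\ell|^2\le1\Big\},
\qquad\gamma:=\alpha+\beta,\qquad\nu:=m^{d/(2\alpha)} .
\]
Up to constants, $\nu$ is the number of eigenvalues of $K^\circ$ above $1/m$. Let $\mathcal P^\beta$ be the set of data laws with $K^\circ\in\Kcal^\beta$ that satisfy Assumption~\ref{as:mom}. In this section $B$ is fixed and sufficiently large in terms of $G$ and $\beta$, and constants may depend on $G$, $\beta$ and $B$.

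We take $K_*=K[1]$, extend $U_i$ linearly to complex kernels, and define
\begin{equation}\label{eq:series}
\widehat\mu_\ell:=\frac{n^{-1}\sum_iU_i(WK[e_{-\ell}]W)}{\|K[e_\ell]\|_W^2},
\qquad
\Khat^{(W)}:=\sum_{|\ell|_\infty\le N}\widehat\mu_\ell\,K[e_\ell],
\qquad N=(nm\nu)^{1/(2\gamma+d)} .
\end{equation}

\begin{theorem}\label{thm:minimax}
For all $n\ge1$ and $m\ge2$,
\[
\inf_{\Khat}\sup_{\mathcal P^\beta}\Eb\|\Khat-K^\circ\|_2^2\asymp\frac1{n\nu}+(nm\nu)^{-2\gamma/(2\gamma+d)},
\]
where the infimum is over all estimators. The estimator $\Khat^{(W)}$ attains this rate.
\end{theorem}

The second term dominates when $m\le n^{d/(2\gamma)}$. For $d=\alpha=1$ we have $\nu=\sqrt m$. This is the familiar order of the information about volatility in one noisy diffusion path \citep{GJ}.

The gain by the factor $\nu$ is also available to learning-based estimators. Let $\Fcal$ be a finite class of at least two functions on $\Tcal$ bounded by $3$. Let $K[\widetilde\mu]$ be the estimator \eqref{eq:md} for the model $\{K[f]:f\in\Fcal\}$ with $x=\log(nm)$. Define $\check\mu$ by $\check\mu_\ell=\widehat\mu_\ell$ for $|\ell|_\infty\le m^{1/(2\alpha)}$ and $\check\mu_\ell=\widetilde\mu_\ell$ otherwise.

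\begin{corollary}\label{cor:learning}
If $16\log|\Fcal|+8\log(nm)\le n$, then for every law in $\mathcal P^0$,
\[
\Eb\|K[\check\mu]-K^\circ\|_2^2\le C\Big\{\min_{f\in\Fcal}\|K[f]-K^\circ\|_2^2+\frac1{n\nu}+\frac{\log|\Fcal|+\log(nm)}{nm\nu}\Big\}.
\]
\end{corollary}

For example, $\Fcal$ may be a net of a class of deep ReLU networks.

\subsection{Convergence rates for least squares estimators}

An $L^2$ lower bound needs some restriction on the model. Any estimator can be changed at the finitely many design pairs so that it interpolates $R$. It is then an LS estimator over the set of all symmetric kernels, and its $L^2$ risk is unchanged.

We exclude such constructions by an entropy condition. Let $\mathcal N(\varrho,\Kcal)$ be the largest $\varrho$-covering number of $\Kcal$ in the maximum norm over any $nm$ points of $\Tcal^2$.

\begin{assumption}[Model size]\label{as:size}
The model $\Kcal_{nm}$ is nonrandom, pointwise separable and uniformly bounded by $B$. Moreover,
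\[
\log\mathcal N(\varrho,\Kcal_{nm})\le nm\varrho\qquad\text{for }\varrho=(nm)^{-1/2}\log^{-3}(nm).
\]
\end{assumption}

For large $n$, the entropy condition holds if the VC (pseudo-)dimension is at most $\sqrt{nm}/\log^5(nm)$ \citep[Theorem~12.2]{AB}. By \citet{BHLM}, it therefore holds for bounded symmetrized ReLU networks of polylogarithmic depth with at most $(nm)^{1/2-c}$ nonzero weights. The penalty remains arbitrary.

\begin{theorem}\label{thm:L2}
Let $2\le m\le n^{d/(2\gamma)}$, let $A>0$, and let $n\ge n_0(A,B,G,\beta)$.
\begin{enumerate}
\item[(i)] Let $(\Khat_l)_{l\in\mathcal L}$ be at most $n^A$ LS estimators whose models satisfy Assumption~\ref{as:size}. Then there is $K^\circ\in\Kcal^\beta$ such that
\[
P_{K^\circ,1}\Big(\min_{l\in\mathcal L}\|\Khat_l-K^\circ\|_2^2\ge c\,(nm)^{-2\gamma/(2\gamma+d)}\Big)\ge1-\frac1n .
\]
\item[(ii)] Some LS estimator whose model satisfies Assumption~\ref{as:size} has
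\[
\sup_{\mathcal P^\beta}\Eb\|\Khat-K^\circ\|_2^2\le C(nm)^{-2\gamma/(2\gamma+d)} .
\]
\end{enumerate}
\end{theorem}

Part (i) uses only Gaussian processes with i.i.d.\ standard normal noise. The minimum is inside the probability. Hence the bound survives any data-driven choice among the candidates, such as cross-validation over architectures and tuning parameters.

For the in-sample loss, Theorem~\ref{thm:barrier} gives a separation without Assumption~\ref{as:size}.

\begin{theorem}\label{thm:insample}
Let $\gamma\ge2d$, $2\le m\le n^{d/(2\gamma)}$ and $n\ge n_0(B,G,\beta)$. Then every LS estimator $\Khat$ satisfies
\[
\sup_{\mathcal P^\beta}\Eb\|\Khat-K^\circ\|_n^2\ge\frac cm\,n^{-2\gamma/(2\gamma+d)},
\qquad\text{whereas}\qquad
\sup_{\mathcal P^\beta}\Eb\|\Khat^{(W)}-K^\circ\|_n^2\le C(nm\nu)^{-2\gamma/(2\gamma+d)} .
\]
The ratio of the two bounds is of order $m^{d\beta/\{\alpha(2\gamma+d)\}}$.
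\end{theorem}

\subsection{Comparison of the estimators}

Take $d=\alpha=\beta=1$, so that the paths are as rough as Brownian motion, and let $m\le n^{1/4}$. The results are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Estimators & Loss & Best rate & Risk $1/n$ requires\\
\hline
All & $L^2$ & $(nm^{3/2})^{-4/5}$ & $m\gtrsim n^{1/6}$\\
LS under Assumption~\ref{as:size} & $L^2$ & $(nm)^{-4/5}$ & $m\gtrsim n^{1/4}$\\
All & in-sample & at most $(nm^{3/2})^{-4/5}$ & ($m\asymp n^{1/6}$ suffices)\\
All LS & in-sample & at least $n^{-4/5}/m$ & $m\gtrsim n^{1/5}$\\
\hline
\end{tabular}
\end{center}
Thus the familiar threshold $m\asymp n^{1/4}$ is, for this class, a property of the loss. As $\alpha\downarrow d/2$ and $\beta\to\infty$, the exponents of $m$ in both gaps tend to one. LS can therefore lose almost the whole factor between $nm$ and $nm^2$.

\section{Conclusion}\label{sec:concl}

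We have shown that least squares on raw products has a limitation that no model or penalty removes. On process convolutions it misses the optimal rate by a power of $m$. This holds in $L^2$ for models of moderate entropy, and in-sample for all models when $\beta>0$ and $\gamma\ge2d$. It confirms that the learning-based estimators of \citet{TY} have an inherent limitation. The cause here is the loss, since flexible models fitted with the whitened criterion are not subject to the barrier.

Several questions remain. Our separation is proved on structured classes, and we do not decide whether deep LS is suboptimal on a full ball of twice differentiable covariance functions. Definition~\ref{def:LS} does not cover local linear smoothers or reweighted losses. We do not know whether the lower bound in Theorem~\ref{thm:insample} is sharp. Finally, \eqref{eq:series} is explicit, but we give no efficient algorithm for \eqref{eq:md}.

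\appendix

\section{Proof of the key lemma (Lemma~\ref{lem:key})}

Fix $\bT$. For an array $y$, let
\[
\Psi(y):=\sup_{K\in\Kcal_{nm}}\{2\la y,K\ra_n-\|K\|_n^2-\Omega(K)\}.
\]
This function is lower semicontinuous, hence Borel. At $R$ and $R'$ the supremum is attained, by $\Khat$ and $\Khat'$, so it is finite there. Using $\Khat$ as a candidate at $R'$ gives
\begin{equation}\label{eq:subgrad}
\Psi(R')-\Psi(R)\ge2\la\Khat,R'-R\ra_n .
\end{equation}
Adding the same inequality with the two data sets interchanged proves (i).

For (ii), let $\Psi_M$ be $\Psi$ clipped to $[-M,M]$. Given $\bT$, the difference $\Psi_M(R')-\Psi_M(R)$ has mean zero. By \eqref{eq:subgrad} it is at least $-2|\la\Khat,R'-R\ra_n|$, which is integrable. Fatou's lemma as $M\to\infty$, followed by \eqref{eq:subgrad}, gives $\Eb[\la\Khat,R'-R\ra_n\mid\bT]\le0$. \qed

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

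Let $\kappa=\sqrt{2/\pi}$ and $h=b/\sqrt{nm}$, where $b=b(B)\in(0,1)$ is a small constant. We write $\odot$ for the coordinatewise product and $\|\cdot\|_F$ for the Frobenius norm.

\medskip\noindent\textbf{Step 1. (Noise with prescribed signs).}
Let $Q$ be the $nm\times D$ matrix with entries $\psi_a(T_{ij})/\sqrt{nm}$. Choose measurably a polar decomposition $Q=O(Q^\top Q)^{1/2}$ with $O^\top O=I_D$. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$,
\begin{equation}\label{eq:QO}
\Eb\|Q-O\|_F^2\le\Eb\|Q^\top Q-I\|_F^2\le\frac1{nm}\int\Big(\sum_a\psi_a^2\Big)^2\le\frac{BD^2}{nm}.
\end{equation}
Let $Z_0\sim N(0,I_{nm})$, and let $r\in\Rb^D$ have i.i.d.\ entries distributed as $|N(0,1)|$, so that $\Eb r_a=\kappa$. Take $\bT$, $Z_0$ and $r$ independent. For $\eta\in\{\pm1\}^D$, set
\begin{equation}\label{eq:zeta}
\zeta(\eta):=(I-OO^\top)Z_0+O(\eta\odot r).
\end{equation}
If $\eta$ is uniform and independent of $(\bT,Z_0,r)$, then $\zeta(\eta)\sim N(0,I_{nm})$ given $\bT$.

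\medskip\noindent\textbf{Step 2. (An exchangeable pair of parameters).}
Let $\varpi(x)=\tau^{-1}\cos^2\{\pi x/(2\tau)\}$ on $[-\tau,\tau]$ and $\varpi=0$ elsewhere. Put $q_\pm(x)=1-\min\{1,\varpi(x\pm h)/\varpi(x)\}$.

Independently for each $a$, draw $\theta_a'\sim\varpi$ and an independent uniform sign $\eta_a'$. Set $\theta_a=\theta_a'+h\eta_a'$ with probability $1-q_{\eta'_a}(\theta_a')$, and $\theta_a=\theta_a'$ otherwise. This is a Metropolis step, so $(\theta_a,\theta_a')$ is exchangeable. Let $p$ be the probability of a move.

We have $q_\pm(x)\le2|1-\{\varpi(x\pm h)/\varpi(x)\}^{1/2}|$, and therefore
\[
\Eb q_\pm(\theta_a)^2\le4h^2\int\{(\sqrt\varpi)'\}^2=\pi^2h^2/\tau^2 .
\]
Since $h/\tau\le bB$, we have $p\ge1/2$ for small $b$. By exchangeability,
\[
\varphi(\theta_a):=\Eb[\theta_a'-\theta_a\mid\theta_a]=\tfrac h2\{q_-(\theta_a)-q_+(\theta_a)\}.
\]
Consequently,
\begin{equation}\label{eq:metro}
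\Eb[\theta_a(\theta_a'-\theta_a)]=-\frac{ph^2}2,\qquad\Eb[\theta_a\eta_a']=ph,\qquad\Eb\varphi(\theta_a)=0,\qquad\Eb\varphi(\theta_a)^2\le\frac{\pi^2h^4}{\tau^2}.
\end{equation}

\medskip\noindent\textbf{Step 3. (The data sets).}
Let $\Sigma_i(\theta)$ be the $m\times m$ matrix with off-diagonal entries $(K_\theta-v\otimes v)(T_{ij},T_{ik})$ and diagonal entries $B+1-v(T_{ij})^2$. By (c), $\Sigma_i(\theta)\succeq I$ and $v^2\le B$.

Take $\xi_i\sim N(0,1)$, $Z_i\sim N(0,I_m)$ and a uniform $\eta\in\{\pm1\}^D$. These variables, $(\bT,Z_0,r)$ and $(\theta,\theta',\eta')$ are all independent. With $\varsigma_i=\operatorname{sign}\xi_i$, define
\[
Y_{ij}(\theta,\eta):=\xi_iv(T_{ij})+\{\Sigma_i(\theta)^{1/2}Z_i\}_j+\varsigma_i\zeta_{ij}(\eta).
\]
Let $Y=Y(\theta,\eta)$, $Y''=Y(\theta',\eta)$ and $Y'=Y(\theta',\eta')$, with product arrays $R$, $R''$ and $R'$. In each case the sign vector is independent of the parameter. Hence $(\bT,Y)$ has law $P_{K_\theta,\sigma_\theta}$ given $\theta$, and the other two data sets have the corresponding law given $\theta'$. In particular, $R$ and $R'$ have the same law given $\bT$.

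Let $\Khat$ be computed from $Y$. We may assume that its Bayes risk is finite. Lemma~\ref{lem:key}(ii) then gives
\begin{equation}\label{eq:main}
\Eb\la K_\theta,R'-R\ra_n\le\Eb\la K_\theta-\Khat,R'-R\ra_n .
\end{equation}

\medskip\noindent\textbf{Step 4. (The left side of \eqref{eq:main}).}
Given $(\bT,\theta,\theta',\eta')$, the mean of $R'_{ijk}-R_{ijk}$ is
\[
(K_{\theta'}-K_\theta)(T_{ij},T_{ik})+\kappa^2\{(O\eta')_{ij}v(T_{ik})+(O\eta')_{ik}v(T_{ij})\}+\kappa^2\sum_{a\ne a'}\eta_a'\eta_{a'}'O_{ij,a}O_{ik,a'} .
\]
The triples $(\theta_a,\theta'_a,\eta'_a)$ are independent over $a$. Thus the last sum has mean zero and is uncorrelated with each coordinate of $\theta$, given $\bT$.

For $x\in\Rb^{nm}$, write $x\otimes v$ for the array $x_{ij}v(T_{ik})$. It satisfies $\|x\otimes v\|_n^2\le B|x|^2/(nm)$. Let $O_a$ and $Q_a$ be the columns of $O$ and $Q$. By \eqref{eq:metro},
\[
\Eb\la K_\theta,R'-R\ra_n=-\frac{ph^2}2\sum_a\|\Delta_a\|_2^2+2\kappa^2ph\sum_a\Eb\la\Delta_a,O_a\otimes v\ra_n .
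\]
We have $\Eb\la\Delta_a,Q_a\otimes v\ra_n=\la\Delta_av,\psi_a\ra/\sqrt{nm}$. By (a), (b), \eqref{eq:QO} and the Cauchy--Schwarz inequality,
\[
\sum_a\Eb\la\Delta_a,O_a\otimes v\ra_n\ge\frac D{\sqrt{nm}}\Big(\frac1B-B^2\sqrt{\frac D{nm}}\Big)\ge\frac D{2B\sqrt{nm}}
\]
for $n\ge n_0(B)$. For small $b$ we obtain
\begin{equation}\label{eq:left}
\Eb\la K_\theta,R'-R\ra_n\ge p\Big(\frac{\kappa^2b}B-\frac{B^2b^2}2\Big)\frac D{nm}\ge c\,\frac D{nm}.
\end{equation}

\medskip\noindent\textbf{Step 5. (Control of $R'-R''$).}
Let $O_{(i)}$ consist of the $m$ rows of $O$ that belong to subject $i$. Then $Y_i'-Y_i''=\varsigma_iO_{(i)}\{(\eta'-\eta)\odot r\}$. Both $\eta\odot r$ and $\eta'\odot r$ are standard Gaussian, so
\[
\Eb[|Y_i'-Y_i''|^4\mid\bT]\le C\|O_{(i)}\|_F^4,\qquad\Eb[|Y_i'|^4+|Y_i''|^4\mid\bT]\le Cm^2 .
\]
Using $\|xx^\top-yy^\top\|_F\le|x-y|(|x|+|y|)$ and $\sum_i\|O_{(i)}\|_F^2=D$, we get
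\begin{equation}\label{eq:noiseleg}
\Eb\|R'-R''\|_n^2\le CD/(nm).
\end{equation}

\medskip\noindent\textbf{Step 6. (Control of $R''-R$).}
This difference may be much larger, but only its conditional mean matters. Let $\mathcal G$ be generated by $\bT,\theta,\eta,r,Z_0$ and all $(\xi_i,Z_i)$. A bar denotes conditional expectation given $\mathcal G$. Put
\[
S=\Sigma_i(\theta)^{1/2},\quad S'=\Sigma_i(\theta')^{1/2},\quad M=S'-S,\quad V=S'^2-S^2=\sum_a(\theta_a'-\theta_a)\Delta_{a,i},
\]
where $\Delta_{a,i}$ has off-diagonal entries $\Delta_a(T_{ij},T_{ik})$ and zero diagonal. We have $S'M+MS=V$ and $SM+MS=V-M^2$. Since $S,S'\succeq I$ and $S$ is $\mathcal G$-measurable, it follows that
\[
\|M\|_F\le\tfrac12\|V\|_F,\qquad\|\bar M\|_F\le\tfrac12\|\bar V\|_F+\tfrac18\Eb[\|V\|_F^2\mid\mathcal G].
\]
By \eqref{eq:metro}, $\bar V=\sum_a\varphi(\theta_a)\Delta_{a,i}$ satisfies $\Eb\|\bar V\|_F^2\le CDm^2h^4/\tau^2\le CD/n$. The coefficients of $V$ are independent, symmetric and bounded by $h$. Hence (a) and $Dm\le\sqrt n$ give
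\[
\Eb\|V\|_F^4\le3h^4\,\Eb\Big(\sum_a\|\Delta_{a,i}\|_F^2\Big)^2\le3h^4m^4\int\Big(\sum_a\Delta_a^2\Big)^2\le\frac{Cm^2D^3}{n^2}\le\frac{CD}n .
\]
Thus $\Eb\|\bar M\|_F^2+\Eb\|M\|_F^4\le CD/n$.

The $i$th block of $\Eb[R''-R\mid\mathcal G]$ is the off-diagonal part of
\[
(\bar MZ_i)Y_i^\top+Y_i(\bar MZ_i)^\top+\Eb[(MZ_i)(MZ_i)^\top\mid\mathcal G].
\]
Here $\bar M$ is a function of $(\bT,\theta)$, and $M$ is independent of $Z_i$. Gaussian fourth moments bound the expected squared Frobenius norm of this matrix by $Cm\,\Eb\|\bar M\|_F^2+C\,\Eb\|M\|_F^4$. Therefore
\begin{equation}\label{eq:signalleg}
\Eb\big\|\Eb[R''-R\mid\mathcal G]\big\|_n^2\le CD/(nm).
\end{equation}

\medskip\noindent\textbf{Step 7. (Conclusion).}
The array $K_\theta-\Khat$ is $\mathcal G$-measurable. By \eqref{eq:main}--\eqref{eq:signalleg} and the Cauchy--Schwarz inequality,
\[
c\,\frac D{nm}\le C\big(\Eb\|\Khat-K_\theta\|_n^2\big)^{1/2}\Big(\frac D{nm}\Big)^{1/2}.
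\]
The maximal risk is at least the Bayes risk, which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:oracle}}

\noindent\textbf{Part (i).}
Given $X_i$, $U_i(S)$ is a $U$-statistic of order two with mean $\la SX_i,X_i\ra$. Hoeffding's variance formula yields
\[
\Var U_i(S)\le\Var\la SX,X\ra+\frac4m\Eb\big[Y_{11}^2(SX_1)(T_{11})^2\big]+\frac2{m(m-1)}\Eb\big[Y_{11}^2Y_{12}^2S(T_{11},T_{12})^2\big].
\]
Assumption~\ref{as:mom}, applied to $f\otimes f$, gives $\Eb\la f,X\ra^4\le(B+1)\la K^\circ f,f\ra^2$. In the middle term, condition on $T_{11}=t$, take $f=S(t,\cdot)$ and use the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:var}
\Var U_i(S)\le C\Big\{\|(K^\circ)^{1/2}S(K^\circ)^{1/2}\|_2^2+\frac{\|(K^\circ)^{1/2}S\|_2^2}m+\frac{\|S\|_2^2}{m^2}\Big\}.
\end{equation}
Since $W\preceq I$ and $\|(K^\circ)^{1/2}W^{1/2}\|_{\rm op}^2\le B/m$, it follows that
\begin{equation}\label{eq:varW}
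\Var U_i(WAW)\le C\|A\|_W^2/m^2 .
\end{equation}

Let $\delta=C\{k/(nm^2)\}^{1/2}$ with $C$ large. For $A\in\mathcal A$, Chebyshev's inequality shows that each group mean is within $\delta$ of $\la A,K^\circ\ra_W$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $\delta$ with probability at least $1-e^{-k/8}$. Hence this holds for all $A\in\mathcal A$ with probability at least $1-e^{-x}$.

Write $F$ for the criterion in \eqref{eq:md}. On this event, every $K\in\Kcal_{nm}$ satisfies
\[
\|\widetilde K-K\|_W\le F(\widetilde K)+F(K)\le2F(K)\le2\|K-K^\circ\|_W+2\delta .
\]
The triangle inequality completes the proof.

\medskip\noindent\textbf{Part (ii).}
Since $W=I-mK_*W$, the operator $WKW$ has a continuous kernel. Also $0\preceq WKW\preceq BK_*$, which gives the bounds on $\sigma_K^2$. Put $A=W(K-K')W$, so that
\[
K-K'=A+m(K_*A+AK_*)+m^2K_*AK_* .
\]
By Mercer's theorem, $\Phi_t=K_*^{1/2}(t,\cdot)\in L^2(\Tcal)$ is defined for every $t$ and satisfies $\la\Phi_s,\Phi_t\ra=K_*(s,t)$.

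Fix the locations $T_1,\dots,T_m$ of one subject. Define $\Phi:L^2\to\Rb^m$ by $\Phi f=(\la\Phi_{T_j},f\ra)_j$, and let $H:\Rb^m\to L^2$ have columns $K_*^{1/2}A(\cdot,T_j)$. Let $A_0$ be the matrix $(A(T_j,T_k))$ with its diagonal set to zero. The two covariance matrices of the measurements satisfy $\Sigma,\Sigma'\succeq I+B^{-1}\Phi\Phi^*$. By the choice of the noise variances,
\[
\Sigma-\Sigma'=A_0+m(\Phi H+H^*\Phi^*)+m^2\Phi K_*^{1/2}AK_*^{1/2}\Phi^* .
\]
The two Kullback--Leibler divergences between $N(0,\Sigma)$ and $N(0,\Sigma')$ add up to
\[
\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2 .
\]
We have $\|\Sigma^{-1/2}\|_{\rm op}\le1$ and $\|\Sigma^{-1/2}\Phi\|_{\rm op}^2\le B$, and likewise for $\Sigma'$. The expectation of the sum over the locations is therefore at most
\[
C\big\{m^2\|A\|_2^2+m^3\|K_*^{1/2}A\|_2^2+m^4\|K_*^{1/2}AK_*^{1/2}\|_2^2\big\}\le Cm^2\|K-K'\|_W^2,
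\]
because $\|K_*^{1/2}W^{1/2}\|_{\rm op}^2\le1/m$. Summing over the subjects proves the claim. \qed

\section{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:learning}}

From here on, $\lambda_\ell=a_\ell^2$ and $G_t=G(t-\cdot)$. We use the technical lemmas of Appendix~\ref{app:tech}.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Every $K^\circ=K[\mu]\in\Kcal^\beta$ satisfies $K_*\preceq K^\circ\preceq3K_*$. By the orthogonality in Lemma~\ref{lem:norms}, $\widehat\mu_\ell$ is unbiased for $\mu_\ell$. Applying \eqref{eq:varW} to real and imaginary parts gives
\begin{equation}\label{eq:coef}
\lambda_\ell\,\Eb|\widehat\mu_\ell-\mu_\ell|^2\le\frac{C\lambda_\ell}{nm^2\|K[e_\ell]\|_W^2}\le C\,\frac{1+m\lambda_\ell}{nm\nu}.
\end{equation}
Since $\sum_\ell\lambda_\ell<\infty$, the risk of $\Khat^{(W)}$ is at most
\[
C\Big\{\frac1{n\nu}+\frac{N^d}{nm\nu}+N^{-2\gamma}\Big\}.
\]
This proves the upper bound.

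For the lower bound we use the laws in Theorem~\ref{thm:oracle}(ii), which belong to $\mathcal P^\beta$. By Lemma~\ref{lem:norms}, $\|K[1]\|_W^2\le C\nu/m^2$. Hence the laws for $\mu=2$ and $\mu=2+b/\sqrt{n\nu}$ have divergence at most $Cb^2$. With $b$ small, the two-point method gives the term $1/(n\nu)$.

Next, apply Lemma~\ref{lem:cube} with $N$ the largest power of two not exceeding $(nm\nu)^{1/(2\gamma+d)}$. Let $h=b/\sqrt{nm\nu}$ with $b$ small. The kernels $K[2]+h\Delta_\omega$, $\omega\in\{\pm1\}^D$, lie in $\Kcal^\beta$. Their squared $L^2$ distances are of order $h^2|\omega-\omega'|^2$. Neighbouring vertices have divergence at most $Cnm^2h^2\nu/m=Cb^2$. Assouad's lemma \citep[Theorem~2.12]{Tsy} gives the bound $cDh^2\asymp(nm\nu)^{-2\gamma/(2\gamma+d)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
Let $J=m^{1/(2\alpha)}$. By \eqref{eq:coef} and $J^d\le m$, the frequencies $|\ell|_\infty\le J$ contribute at most $C/(n\nu)$ to the risk. For the other frequencies $m\lambda_\ell\le C$. Lemma~\ref{lem:norms} therefore gives
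\[
\sum_{|\ell|_\infty>J}\lambda_\ell|\widetilde\mu_\ell-\mu_\ell|^2\le\frac{Cm}\nu\|K[\widetilde\mu]-K^\circ\|_W^2,
\qquad\frac m\nu\|K[f]-K^\circ\|_W^2\le C\|K[f]-K^\circ\|_2^2 .
\]
Now apply Theorem~\ref{thm:oracle}(i). The sum on the left is bounded by a constant, so the exceptional event contributes at most $C/(nm)\le C/(n\nu)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:L2}}

Let $N$ be the largest power of two not exceeding $(nm)^{1/(2\gamma+d)}$, and use the notation of Lemma~\ref{lem:cube}. Put
\[
\delta=\sqrt{\frac D{nm}},\qquad h=\frac b{\sqrt{nm}},\qquad s_n=\frac D{\sqrt{nm}},\qquad L=\log(nm),
\]
where $b$ is a small constant. Then $\delta^2\asymp(nm)^{-2\gamma/(2\gamma+d)}$. Since $\gamma>d/2$ and $m\le n^{d/(2\gamma)}$, each of $s_n$, $D/n$ and $1/D$ is $O(n^{-c})$.

We say that an event is \emph{typical} if its complement has probability $O(n^{-A'})$ for every $A'>0$. These bounds and all $o(\cdot)$ terms are uniform in $m$ and in the estimator.

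\medskip\noindent\textbf{Step 1. (Coupling the processes).}
For $\omega\in\{\pm1\}^D$, let $K_\omega=K[2]+h\Delta_\omega\in\Kcal^\beta$. Write $g$ for multiplication by $g_{h\omega}$, whose norm is at most $1/2$. Define
\[
F_\omega:=P+\bar PgP+(\bar P+\bar Pg\bar P-\bar PgPg\bar P)^{1/2}.
\]
The operator under the root is at least $\bar P/4$. Since $PgP=0$, block multiplication gives $F_\omega F_\omega^*=I+g$. Moreover $F_\omega^*-I=(F_\omega^*-I)\bar P$ and $\|F_\omega-I\|_{\rm op}\le3\|g_{h\omega}\|_\infty$.

Let $\mathcal W_i,\mathcal W_i'$ be independent Gaussian white noises on $\Tcal$, and set
\[
X_i^\omega(t):=\mathcal W_i(G_t)+\mathcal W_i'(F_\omega^*G_t),\qquad\varsigma_i:=\operatorname{sign}\mathcal W_i(1).
\]
Then $X_i^\omega$ has covariance $K_\omega$, and $\Eb[\varsigma_iX_i^\omega(t)]=\kappa=\sqrt{2/\pi}$. By Lemma~\ref{lem:cube},
\begin{equation}\label{eq:close}
\big(\Eb|X_i^\omega(t)-X_i^{\omega'}(t)|^2\big)^{1/2}\le ChN^{\alpha+d/2}N^{d/2-\alpha}\le Cs_n .
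\end{equation}
Since $\alpha>d/2$, the map $t\mapsto G_t\in L^2$ is H\"older continuous, and we take continuous versions of the processes. By Dudley's bound and Gaussian concentration \citep[Chapter~2]{GN}, the following event is typical, uniformly over fixed $\omega,\omega'$:
\begin{equation}\label{eq:sup}
\max_i\big(\|X_i^\omega\|_\infty+\|X_i^{\omega'}\|_\infty\big)\le L,\qquad\max_i\|X_i^\omega-X_i^{\omega'}\|_\infty\le s_nL .
\end{equation}

\medskip\noindent\textbf{Step 2. (Exchanging signal and noise).}
Let $\omega,\eta$ be independent and uniform on $\{\pm1\}^D$. Let $(\omega',\eta')$ be a conditionally independent copy of $(\omega,\eta)$ given $\omega+\eta$. These signs, the white noises and $(\bT,Z_0,r)$ are independent. With $\zeta$ as in \eqref{eq:zeta}, define
\[
Y_{ij}=X_i^\omega(T_{ij})+\varepsilon_{ij},\quad\varepsilon_{ij}=\varsigma_i\zeta_{ij}(\eta),
\qquad Y_{ij}'=X_i^{\omega'}(T_{ij})+\varsigma_i\zeta_{ij}(\eta').
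\]
The $\varepsilon_{ij}$ are i.i.d.\ standard normal and independent of $\bT$, $\omega$ and the white noises jointly. Hence $(\bT,Y)$ has law $P_{K_\omega,1}$ given $\omega$.

Let $u=\omega-\omega'=\eta'-\eta$. Its coordinates are i.i.d., bounded by $2$, with $\Eb u_a^2=1$. Typically $|u|^2\ge D/2$ and $|r|^2\le2D$. By the matrix Chernoff inequality \citep[Theorem~1.1]{Tro}, typically $\|Q^\top Q-I\|_{\rm op}=o(1)$. On these events $O=Q(Q^\top Q)^{-1/2}$, so
\[
Y'_{ij}=X_i^{\omega'}(T_{ij})+\varsigma_iz(T_{ij})+\varepsilon_{ij},
\qquad z=\sum_a\mathbf z_a\psi_a,\qquad\mathbf z=\frac{(Q^\top Q)^{-1/2}(u\odot r)}{\sqrt{nm}} .
\]
Also $\|z\|_2=|\mathbf z|\le C\delta$, which implies $\|z\|_\infty\le Cs_n$.

Given $u$, the variable $u^\top\Lambda(u\odot r)$ has mean $\kappa u^\top\Lambda u$ and is sub-Gaussian with variance proxy $CD$. Hence, typically,
\begin{equation}\label{eq:uz}
\la\Delta_u1,z\ra=u^\top\Lambda\mathbf z=\frac{\kappa\,u^\top\Lambda u+o(D)}{\sqrt{nm}} .
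\end{equation}

\medskip\noindent\textbf{Step 3. (The data move against the truth).}
Let
\[
\Gamma:=\frac1n\sum_i\big\{X_i^\omega\otimes X_i^\omega-(X_i^{\omega'}+\varsigma_iz)\otimes(X_i^{\omega'}+\varsigma_iz)\big\}.
\]
Condition on $(\omega,\omega')$ and fix $q\ge2$. By \eqref{eq:close} and the Marcinkiewicz--Zygmund inequality in Hilbert space, the random variables
\[
\Big\|\frac1n\sum_i\big(X_i^\omega\otimes X_i^\omega-X_i^{\omega'}\otimes X_i^{\omega'}\big)-h\Delta_u\Big\|_2,
\qquad\Big\|\frac1n\sum_i\varsigma_iX_i^{\omega'}-\kappa\Big\|_2
\]
have $L^q$ norms at most $C_qs_n/\sqrt n=C_q\delta\sqrt{D/n}$ and $C_q/\sqrt n$, respectively. Since $q$ is arbitrary, Markov's inequality shows that typically
\[
\Gamma=h\Delta_u-\kappa(z\otimes1+1\otimes z)+o(\delta)\quad\text{in }L^2 .
\]
By \eqref{eq:uz} and Lemma~\ref{lem:cube}(a),(b), we then have $\la h\Delta_u,\Gamma\ra\le(Cb^2-cb)|u|^2/(nm)+o(\delta^2)$. Fix $b$ small. There is $c_2>0$ such that, typically,
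\begin{equation}\label{eq:against}
\la K_\omega-K_{\omega'},\Gamma\ra\le-c_2\delta^2,\qquad\|\Gamma\|_2+\|K_\omega-K_{\omega'}\|_2\le C\delta .
\end{equation}

\medskip\noindent\textbf{Step 4. (Passing to the empirical inner product).}
Fix a model that satisfies Assumption~\ref{as:size}. We claim that typically, for all $f=K-K'$ with $K,K'\in\Kcal_{nm}$,
\begin{equation}\label{eq:unif}
\la f,R-R'\ra_n\le\la f,\Gamma\ra+Cs_nL^2(\|f\|_2^2+\varrho)+o(\delta^2).
\end{equation}
Condition on the white noises. The pairs $(T_{ij},\varepsilon_{ij})$ remain i.i.d. Clip the $\varepsilon_{ij}$ to $[-L,L]$. This keeps their mean zero and typically changes nothing.

Consider deterministic values of $(\omega,\omega',\mathbf z)$ such that \eqref{eq:sup} holds and $|\mathbf z|\le C\delta$. For $|x|,|y|\le L$, let
\begin{align*}
H_i\big((s,x),(t,y)\big):={}&\{X_i^\omega(s)+x\}\{X_i^\omega(t)+y\}\\
&-\{X_i^{\omega'}(s)+\varsigma_iz(s)+x\}\{X_i^{\omega'}(t)+\varsigma_iz(t)+y\}.
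\end{align*}
Then $|H_i|\le Cs_nL^2$, and the average over $i$ of the means of $fH_i$ is $\la f,\Gamma\ra$. After rescaling $f$ and $H_i$, Lemma~\ref{lem:unif} gives \eqref{eq:unif} for the array defined by the $H_i$, with failure probability at most $e^{-nm\varrho}$.

Take a union bound over $\omega$, $\omega'$ and an $(nm)^{-3}$-net of the ball $|\mathbf z|\le C\delta$. There are at most $e^{CDL}$ choices, and $DL=o(nm\varrho)$. Moving $\mathbf z$ to the net changes each $H_i$ uniformly by $o(\delta^2)$, and $|f|\le2B$. Thus the bound holds simultaneously for all admissible values. At the realized values, which are typically admissible, the array is $R-R'$. This proves \eqref{eq:unif}.

\medskip\noindent\textbf{Step 5. (Conclusion of part (i)).}
Let $\Khat,\Khat'$ be the values of one candidate on $Y$ and $Y'$. For a small constant $c_3$, define the events
\[
E=\{\|\Khat-K_\omega\|_2\le c_3\delta\},\qquad E'=\{\|\Khat'-K_{\omega'}\|_2\le c_3\delta\}.
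\]
Note that $s_nL^2=o(1)$ and $s_nL^2\varrho=\delta^2/L$. If $E$, $E'$, \eqref{eq:against} and \eqref{eq:unif} all hold and $n$ is large, then
\[
\la\Khat-\Khat',R-R'\ra_n\le-c_2\delta^2+2Cc_3\delta^2+o(\delta^2)<0 .
\]
This contradicts Lemma~\ref{lem:key}(i). Hence $\Pb(E\cap E')=O(n^{-A'})$ for every $A'$.

Given $\omega+\eta$, the white noises and $(\bT,Z_0,r)$, the events $E$ and $E'$ are independent and equally likely. By Jensen's inequality, $\Pb(E)^2\le\Pb(E\cap E')$. A union bound over the $n^A$ candidates shows that, for large $n$, some candidate is within $c_3\delta$ of $K_\omega$ with probability at most $1/n$. This probability is an average over $\omega$, so the same bound holds for some fixed $\omega$.

\medskip\noindent\textbf{Step 6. (Proof of part (ii)).}
Let $\mathcal V$ be the space of kernels $K[f]$, where $f$ is a real trigonometric polynomial with spectrum in $|\ell|_\infty\le N$. Let $(S_l)$ be an orthonormal basis of $\mathcal V$. Take
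\[
\Kcal_{nm}=\{K\in\mathcal V:\|K\|_\infty\le B\},\qquad\Omega(K)=\|K\|_2^2-\|K\|_n^2 .
\]
Assumption~\ref{as:size} holds because $\dim\mathcal V\le CD$. The LS estimator is the $L^2$ projection of $\bar K=\sum_l\la R,S_l\ra_nS_l$ onto the closed convex set $\Kcal_{nm}$.

We have $\sum_l\|(K^\circ)^{1/2}S_l(K^\circ)^{1/2}\|_2^2\le(\operatorname{tr}K^\circ)^2$. Thus \eqref{eq:var} and Lemma~\ref{lem:norms} give
\[
\Eb\|\bar K-K^\circ\|_2^2\le C\Big(\frac1n+\frac D{nm}+N^{-2\gamma}\Big)\le C\delta^2,
\]
where we used $m\le n^{d/(2\gamma)}$. Let $f$ be the tensor-product de la Vall\'ee Poussin mean of $\mu$ that has spectrum in $|\ell|_\infty\le N$ and keeps the frequencies $|\ell|_\infty\le N/2$. Then $\|f\|_\infty\le3^{d+1}$, so $K[f]\in\Kcal_{nm}$. Also $\|K[f]-K^\circ\|_2\le CN^{-\gamma}$. Projection does not increase the distance to $K[f]$, and the result follows. \qed

\section{Proof of Theorem~\ref{thm:insample}}

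For the lower bound, apply Lemma~\ref{lem:cube} with $N$ the largest power of two not exceeding $n^{1/(2\gamma+d)}$. Take $K_0=K[2]$ and $v=1$. For $|\theta|_\infty\le c_1/\sqrt n$ we have $K_\theta\in\Kcal^\beta$ and $K_\theta\succeq K[1]\succeq1\otimes1$. The lemma therefore verifies Assumption~\ref{as:cube}, with a constant that depends only on $G$ and $\beta$. Since $\gamma\ge2d$, we have $Dm\le n^{1/5}n^{1/4}\le\sqrt n$. Theorem~\ref{thm:barrier} gives the bound $cD/(nm)\asymp n^{-2\gamma/(2\gamma+d)}/m$.

For the upper bound, let $N$ be as in \eqref{eq:series}. Then $N^d\le(nm^2)^{1/5}\le n^{3/10}$. The bias of $\Khat^{(W)}$ is nonrandom, so its expected in-sample loss equals its squared $L^2$ norm. The stochastic error lies in the span of the orthonormal kernels $\phi_\ell=K[e_\ell]/\|K[e_\ell]\|_2$, $|\ell|_\infty\le N$. By the Cauchy--Schwarz inequality,
\[
\|K[e_\ell]\|_\infty\le\sum_ka_ka_{k+\ell}\le2\|G\|_2\Big(\sum_{|k|_\infty\ge|\ell|_\infty/2}\lambda_k\Big)^{1/2}\le C(1+|\ell|_\infty)^{d/2-\alpha}.
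\]
Hence $\sum_\ell|\phi_\ell|^2\le CN^{2d}\le Cn^{3/5}$ pointwise.

The empirical Gram matrix of $(\phi_\ell)$ is an average of $n$ independent positive semidefinite matrices with mean $I$ and norm at most $Cn^{3/5}$. By the matrix Chernoff inequality, its norm exceeds $2$ with probability at most $Cn\exp(-cn^{2/5})$. Outside this event, the in-sample loss of the stochastic error is at most twice its squared $L^2$ norm.

The exceptional event depends only on $\bT$. We have $\|WK[e_\ell]W\|_\infty\le\|G\|_2^2$ and $\|K[e_\ell]\|_W^{-1}\le n^C$, so $\Eb[|\widehat\mu_\ell|^2\mid\bT]\le n^C$. The contribution of this event is thus smaller than any power of $n$. The upper bound in Theorem~\ref{thm:minimax} completes the proof. \qed

\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:norms}
The kernels $K[e_\ell]$ are mutually orthogonal in both the $L^2$ and the $W$ inner product. With $w_\ell=\lambda_\ell/(1+m\lambda_\ell)$,
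\[
\|K[e_\ell]\|_2^2\asymp\lambda_\ell,\qquad\|K[e_\ell]\|_W^2\asymp\frac\nu m\,w_\ell .
\]
\end{lemma}

\begin{proof}
We have $K[e_\ell]=\sum_ka_{k+\ell}a_k\,e_{k+\ell}\otimes e_{-k}$ and $We_k=(1+m\lambda_k)^{-1}e_k$. This gives the orthogonality and $\|K[e_\ell]\|_W^2=\sum_kw_kw_{k+\ell}$.

With $J=m^{1/(2\alpha)}$, we have $w_k\asymp(J+|k|_\infty)^{-2\alpha}$ and $\sum_kw_k\asymp\nu/m$. One of $|k|_\infty$ and $|k+\ell|_\infty$ is at least $|\ell|_\infty/2$, so $\sum_kw_kw_{k+\ell}\le Cw_\ell\sum_kw_k$. The terms with $|k|_\infty\le J$ give the matching lower bound. The same argument with $\lambda$ in place of $w$ and $J=1$ handles the $L^2$ norm.
\end{proof}

Let $N$ be a power of two and $D=N^d$. Let $\psi_1,\dots,\psi_D$ be the $d$-fold tensor products of the periodized Meyer wavelets at resolution $N$ \citep[Chapter~3]{Mey}. They are real and orthonormal. Their spectra lie in $N/3\le|\ell|_\infty\le4N/3$, and $\sum_a|\psi_a|\le C\sqrt D$. For $\theta\in\Rb^D$, define
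\[
g_\theta:=N^\alpha\sum_a\theta_a\psi_a,\qquad\Delta_a:=N^\alpha K[\psi_a],\qquad\Delta_\theta:=\sum_a\theta_a\Delta_a=K[g_\theta].
\]
Let $P$ be the projection onto the frequencies $|\ell|_\infty\le N/8$, and let $\bar P=I-P$.

\begin{lemma}\label{lem:cube}
\begin{enumerate}
\item[(a)] $\|\Delta_\theta\|_2\asymp|\theta|$ and $\|\Delta_\theta\|_W^2\le C(\nu/m)|\theta|^2$.
\item[(b)] The matrix $\Lambda=(\la\Delta_a1,\psi_{a'}\ra)_{a,a'}$ is symmetric, with eigenvalues in $[c,C]$.
\item[(c)] $\|g_\theta\|_\infty\le CN^{\alpha+d/2}|\theta|_\infty$. There is $c_1>0$ such that $|\theta|_\infty\le c_1N^{-\gamma-d/2}$ implies $\|g_\theta\|_\infty\le1/2$ and $K[2]+\Delta_\theta\in\Kcal^\beta$.
\item[(d)] $Pg_\theta P=0$, $\|\bar PG_t\|_2\le CN^{d/2-\alpha}$, and $\sum_a|\Delta_a|\le CD$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the spectra of the $\psi_a$ we have $N^\alpha a_\ell\asymp1$. Part (a) follows from Lemma~\ref{lem:norms} and $w_\ell\le\lambda_\ell$. Part (b) follows from $\Delta_a1=N^\alpha G*\psi_a$. For (c), use $\sum_a|\psi_a|\le C\sqrt D$ and
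\[
\sum_\ell|\ell|_\infty^{2\beta}|(g_\theta)_\ell|^2\le CN^{2\gamma+d}|\theta|_\infty^2 .
\]
In (d), two frequencies kept by $P$ differ by at most $N/4<N/3$, so $Pg_\theta P=0$. The bound on $\bar PG_t$ is a tail sum of the $\lambda_\ell$. Finally,
\[
|\Delta_\theta(s,t)|=|\la\bar PG_s,g_\theta G_t\ra+\la PG_s,g_\theta\bar PG_t\ra|\le C\|g_\theta\|_\infty N^{d/2-\alpha}\le CD|\theta|_\infty .
\]
Maximizing over $\theta\in\{\pm1\}^D$ proves the last claim.
\end{proof}

The next lemma uses the representation of a $U$-statistic due to \citet{Hoe}, as \citet{TY} do, and the offset symmetrization of \citet{LRS}.

\begin{lemma}\label{lem:unif}
Let $\Xi_{ij}=(T_{ij},\varepsilon_{ij})$ be i.i.d., and let $H_1,\dots,H_n$ be nonrandom functions with $|H_i|\le1$. Let $\Fcal$ be a pointwise separable class of functions $\Tcal^2\to[-1,1]$. Put
\[
S(f):=\frac1{nm(m-1)}\sum_i\sum_{j\ne k}f(T_{ij},T_{ik})H_i(\Xi_{ij},\Xi_{ik}),\qquad p:=n\lfloor m/2\rfloor .
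\]
For all $\varrho,x>0$, with probability at least $1-e^{-x}$,
\[
\sup_{f\in\Fcal}\big\{S(f)-\Eb S(f)-2\|f\|_2^2\big\}\le10\varrho+\frac{4\{\log\mathcal N(\varrho,\Fcal)+x\}}p .
\]
\end{lemma}

\begin{proof}
Denote the supremum by $Z$. The statistic $S(f)$ is an average, over permutations of $\{1,\dots,m\}$, of means over $p$ disjoint and hence independent pairs. Write $f_l,H_l$ for the values at the $l$th pair of one such family, and let $\phi_l=f_lH_l+f_l^2$. Then
\[
f_lH_l-\Eb f_lH_l-2\Eb f_l^2=\phi_l-\Eb\phi_l-f_l^2-\Eb f_l^2 .
\]
Apply Jensen's inequality to the average over permutations, and then symmetrize with an independent copy and Rademacher signs $\chi_l$. By convexity,
\[
\Eb e^{pZ/4}\le\Eb\exp\Big\{\frac12\sup_{f\in\Fcal}\sum_{l=1}^p(\chi_l\phi_l-f_l^2)\Big\}.
\]
Given the pairs, replace $(f_l)$ by the nearest point of a $\varrho$-net contained in $[-1,1]^p$. Each summand changes by at most $5\varrho$. Since $|\phi_l|\le2|f_l|$, each net point satisfies
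\[
\Eb_\chi\exp\Big\{\frac12\sum_l(\chi_l\phi_l-f_l^2)\Big\}\le\exp\Big\{\sum_l\Big(\frac{\phi_l^2}8-\frac{f_l^2}2\Big)\Big\}\le1 .
\]
Thus $\Eb e^{pZ/4}\le\mathcal N(\varrho,\Fcal)e^{5p\varrho/2}$, and Markov's inequality gives the result.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Aitken(1935)]{Ait} Aitken, A.~C. (1935). On least squares and linear combination of observations. \emph{Proc. Roy. Soc. Edinburgh} \textbf{55}.
\bibitem[Anthony and Bartlett(1999)]{AB} Anthony, M. and Bartlett, P.~L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge Univ. Press.
\bibitem[Bartlett et~al.(2019)]{BHLM} Bartlett, P.~L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} \textbf{20}.
\bibitem[Birg\'e and Massart(1993)]{BM} Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} \textbf{97}.
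\bibitem[Cai and Yuan(2010)]{CY} Cai, T.~T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.
\bibitem[Celentano and Montanari(2022)]{CM} Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} \textbf{50}.
\bibitem[Chatterjee(2014)]{Cha} Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} \textbf{42}.
\bibitem[Cressie(1985)]{Cre} Cressie, N. (1985). Fitting variogram models by weighted least squares. \emph{Math. Geol.} \textbf{17}.
\bibitem[Gill and Levit(1995)]{GL} Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1}.
\bibitem[Gin\'e and Nickl(2016)]{GN} Gin\'e, E. and Nickl, R. (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge Univ. Press.
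\bibitem[Gloter and Jacod(2001)]{GJ} Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} \textbf{5}.
\bibitem[Gribonval(2011)]{Gri} Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? \emph{IEEE Trans. Signal Process.} \textbf{59}.
\bibitem[Gupta and Sriperumbudur(2026)]{GS} Gupta, N. and Sriperumbudur, B.~K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.
\bibitem[Higdon(1998)]{Hig} Higdon, D. (1998). A process-convolution approach to modelling temperatures in the North Atlantic Ocean. \emph{Environ. Ecol. Stat.} \textbf{5}.
\bibitem[Hoeffding(1963)]{Hoe} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58}.
\bibitem[Liang et~al.(2015)]{LRS} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. COLT}.
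\bibitem[Lindgren et~al.(2011)]{LRL} Lindgren, F., Rue, H. and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields. \emph{J. R. Stat. Soc. Ser. B} \textbf{73}.
\bibitem[Lugosi and Mendelson(2019)]{LM} Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} \textbf{19}.
\bibitem[Meyer(1992)]{Mey} Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge Univ. Press.
\bibitem[Paul and Peng(2009)]{PP} Paul, D. and Peng, J. (2009). Consistency of restricted maximum likelihood estimators of principal components. \emph{Ann. Statist.} \textbf{37}.
\bibitem[Rockafellar(1966)]{Roc} Rockafellar, R.~T. (1966). Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.} \textbf{17}.
\bibitem[Stein(1986)]{Ste} Stein, C. (1986). \emph{Approximate Computation of Expectations}. IMS.
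\bibitem[Terada and Yara(2026)]{TY} Terada, Y. and Yara, A. (2026). A theory of nonparametric covariance function estimation for discretely observed data. arXiv:2603.23302.
\bibitem[Tropp(2012)]{Tro} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12}.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wong and Zhang(2019)]{WZ} Wong, R.~K.~W. and Zhang, X. (2019). Nonparametric operator-regularized covariance function estimation for functional data. \emph{Comput. Statist. Data Anal.} \textbf{131}.
\bibitem[Xiao et~al.(2018)]{Xiao} Xiao, L., Li, C., Checkley, W. and Crainiceanu, C. (2018). Fast covariance estimation for sparse functional data. \emph{Stat. Comput.} \textbf{28}.
\bibitem[Yan and Yao(2026)]{YY} Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
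\bibitem[Yao et~al.(2005)]{YMW} Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} \textbf{100}.
\bibitem[Yatracos(1985)]{Yat} Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} \textbf{13}.
\bibitem[Zhang and Wang(2016)]{ZW} Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} \textbf{44}.
\end{thebibliography}

\end{document}
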